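# The Holevo Capacity Governs Realizable Online Learning of Quantum States under the Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning of quantum states, a learner predicts the acceptance probabilities of adversarially chosen two-outcome measurements on an unknown state. A promise that the state is pure is known not to improve the order of the regret. We determine what an arbitrary promise is worth, for the logarithmic loss in the realizable setting with unrestricted measurements. Let $\mathcal H$ be any set of $n$-qubit states, with Holevo capacity $\chi$. With exact feedback, the minimax regret over long horizons lies between $\chi-O(\sqrt{\chi\ln(n+1)})$ and $\chi$. With noisy feedback, where the learner is charged only for its error beyond that of the feedback, it lies between $\chi-\ln\ln(\chi+e)-4$ and $\chi$, in every finite dimension. The upper bound is standard, and our contribution is the two converses. Up to these error terms, every set of pure states is as hard to learn as the set of its mixtures. We also show that every learner is nearly dominated, on all states at once, by matrix multiplicative weights started from a suitable state.

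## 1 Introduction

Predicting how a quantum state responds to measurements is much cheaper than reconstructing it. Tomography of $n$ qubits needs exponentially many copies. Yet a learner who faces an arbitrary sequence of two-outcome measurements, and is told each acceptance probability after predicting it, can limit its errors larger than $\delta$ to $O(n/\delta^2)$ rounds (Aaronson et al., 2018).

An experimenter usually knows something about the state in advance. It may be pure, have low energy, or come out of a noisy device. Meyer, Adhikary, Guo and Rebentrost (2025) asked whether purity helps in the online setting. They found that pure and mixed states have the same regret $\Theta(\sqrt{nT})$ under the absolute loss, and they treated several other subclasses by building a tree of measurements for each. Their work raises a general question:

> *Which property of a class of quantum states determines how hard it is to learn online?*

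For the logarithmic loss in the realizable setting, with all two-outcome measurements allowed, the answer is **the Holevo capacity**. It gives the leading term of the regret, with constant one. With exact feedback, this conclusion requires the capacity to be much larger than $\log n$.

There were two reasons to expect a smaller answer. The Holevo capacity gets its usual meaning from collective measurements on many independent signals, whereas each of our rounds concerns one system and one binary outcome. Moreover, an exact acceptance probability is a real number, and for a finite class it will typically identify the state at once. An adversary must find measurements that are hard to predict but take exactly the same value on many members of an unstructured class.

### 1.1 Main Contributions

**The regret of every class under exact feedback:** For any set of $n$-qubit states with capacity $\chi$, the realizable log-loss regret over $T$ rounds is $(1-o(1))\chi$ as soon as $\chi/\ln(n+1)\to\infty$ and $T/n\to\infty$ (Theorem 4.1). No convexity or symmetry is assumed.

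**A dimension-free law under noisy feedback:** Consider guarantees, valid at every horizon, of the form "total prediction error $\le$ total feedback error $+\,R$", with errors measured in relative entropy. The best possible $R$ is within $\ln\ln(\chi+e)+4$ of $\chi$ (Theorem 3.3).

**Every learner has a prior:** In both models, every learner has a state $\sigma$ such that its worst-case regret on each target $\rho$ is at least $D(\rho\|\sigma)$, up to explicit error terms (Theorem 5.1). Matrix multiplicative weights started from $\sigma$ has regret at most $D(\rho\|\sigma)$.

### 1.2 Related Works

**Online learning of subclasses:** The closest earlier result is due to Arunachalam, Quek and Smolin (2021), who bound the sequential fat-shattering dimension of any class from above using its Holevo information. Gong et al. (2025) obtain regret $O(\sqrt{T\,D(\rho\|I/d)})$ in dimension $d$, with a lower bound inherited from the classical experts problem. Bansal and Liu (2026) restrict the measurements rather than the states. To our knowledge, no matching converse in terms of the capacity was known for general classes.

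**Logarithmic loss:** Zimmert, Agarwal and Kale (2022) and Li and Tseng (2026) study a different log-loss game, in which the learner sees individual outcomes and the regret is polynomial in $d$. Our feedback is an acceptance probability, as in Aaronson et al. (2018). Our theorems resemble the classical redundancy–capacity theorem (see Merhav and Feder, 1995). That theorem would give the converse in one round if the states commuted and a complete measurement were allowed.

**Techniques:** We use the threshold projectors of Hayashi and Nagaoka (2003) and the integral formula of Frenkel (2023). Testing random codewords one at a time comes from sequential decoding (Giovannetti, Lloyd and Maccone, 2012). Releasing information through a martingale of posteriors goes back to Aumann and Maschler (1995). Merging tests through a function of their sum is familiar from the quantum OR bound (Harrow, Lin and Montanaro, 2017). The new steps are to run through all coding rates in one game, and to prescribe acceptance probabilities exactly by a fixed-point argument.

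## 2 Preliminaries

### 2.1 Quantum States and Measurements

All Hilbert spaces are finite-dimensional. A state is a matrix $\rho\succeq0$ of trace one. A measurement is a matrix $0\preceq E\preceq I$, and it accepts $\rho$ with probability $\operatorname{Tr}(E\rho)$. We write $X_+$ for the positive part of a Hermitian matrix $X$, and $\{X>0\}$ for the projector onto the support of $X_+$. Thus $\operatorname{Tr}X_+=\max_E\operatorname{Tr}(EX)$.

Entropies are in nats. The von Neumann entropy is $S$, and
$$D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma),\qquad \mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

### 2.2 Online Learning of Quantum States

Nature holds a target $\rho$ in a known nonempty class $\mathcal H$. In round $t$ it presents a measurement $E_t$. The learner predicts $q_t\in[0,1]$ for the value $p_t=\operatorname{Tr}(E_t\rho)$, and then receives feedback $y_t$. Its regret is
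$$R_T=\sum_{t=1}^T\big[\mathrm{kl}(p_t,q_t)-\mathrm{kl}(p_t,y_t)\big].$$

With **exact feedback**, $y_t=p_t$. Then $R_T$ is the usual regret against the best state in hindsight for the logarithmic loss $-y_t\ln q_t-(1-y_t)\ln(1-q_t)$.

With **noisy feedback**, $y_t\in[0,1]$ is any value with $\mathrm{kl}(p_t,y_t)<\infty$, such as a smoothed laboratory estimate. Then $R_T$ is the price of predicting before that estimate is available.

**Definition 2.1 (Minimax regret).** $\mathcal V_T^{\rm ex}(\mathcal H)$ and $\mathcal V_T^{\rm noisy}(\mathcal H)$ are the infimum, over randomized learners, of the supremum of $\mathbb E R_T$ over targets and admissible sequences $(E_t,y_t)_{t\le T}$. The subscript $\infty$ denotes the supremum over $T$.

Nature can pad a game with rounds $E_t=0$, $y_t=0$, so both quantities are nonnegative and nondecreasing in $T$. The learner sees $E_t$ before predicting, has unlimited computation, and need not predict with a state. Our lower bounds therefore cover more restrictive protocols too.

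### 2.3 Holevo capacity

**Definition 2.2.** For a finitely supported distribution $\pi$ on states with mean $\sigma$, let $\chi_\pi=\mathbb E_{\rho\sim\pi}D(\rho\|\sigma)=S(\sigma)-\mathbb E_{\rho\sim\pi}S(\rho)$. The Holevo capacity $\chi(\mathcal H)$ is the supremum of $\chi_\pi$ over such distributions on $\mathcal H$.

We use two published facts. The capacity is a relative-entropy radius (Ohya, Petz and Watanabe, 1997; Schumacher and Westmoreland, 2001):
$$\chi(\mathcal H)=\min_\sigma\sup_{\rho\in\mathcal H}D(\rho\|\sigma).\tag{1}$$
The formula of Frenkel (2023), in the form given by Hirche and Tomamichel (2024), is
$$D(\rho\|\sigma)=\int_1^\infty\Big[\frac{\operatorname{Tr}(\rho-\gamma\sigma)_+}{\gamma}+\frac{\operatorname{Tr}(\sigma-\gamma\rho)_+}{\gamma^2}\Big]d\gamma .$$
The second term integrates to at most one, so
$$\int_1^\infty\operatorname{Tr}(\rho-\gamma\sigma)_+\,\frac{d\gamma}{\gamma}\ \ge\ D(\rho\|\sigma)-1.\tag{2}$$

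## 3 Regret Bounds for Arbitrary Classes of States

**Intuition of proofs:** Draw candidate states from an ensemble with mean $\sigma$, and let $h(u)$ be the average of $\operatorname{Tr}(\rho-e^u\sigma)_+$. Among about $e^u$ candidates, each has a test that accepts it with probability about $h(u)$ and rarely accepts the others. At that point Nature can extract a loss of about $h(u)$ for each nat that it reveals about the target.

A single code yields the rectangle $u\,h(u)$. But the tests can be strengthened as candidates disappear. By starting with a very large code and retuning the tests as it shrinks, Nature collects the whole area under $h$. By (2), that area is at least $\chi_\pi-1$.

### 3.1 Learning from a prior state

The upper bound is a standard analysis of matrix multiplicative weights (Tsuda, Rätsch and Warmuth, 2005). Appendix A records it with the constants that we need.

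**Proposition 3.1.** For every state $\sigma$ there is a deterministic learner with $R_T\le D(\rho\|\sigma)$ for all $\rho$, all $T$ and all admissible sequences. It predicts $\operatorname{Tr}(E_t\omega_t)$, where the state $\omega_t$ is chosen before $E_t$ is seen. Hence, by (1),
$$\mathcal V^{\rm ex}_T(\mathcal H)\le\mathcal V^{\rm noisy}_T(\mathcal H)\le\chi(\mathcal H).$$

### 3.2 Forcing a loss in one round

Every round of our lower bounds has two possible answers.

**Lemma 3.2.** Let $w\in(0,1)$, $c>0$ and $\theta=1-e^{-c}$. For all $a,b,q\in[0,1]$,
$$w\,\mathrm{kl}(a,q)+(1-w)\,\mathrm{kl}(b,q)\ \ge\ \theta\,a\,w\ln\frac1w-(1-w)\,c\,b .$$

*Proof.* For real $\lambda$, the Gibbs variational inequality gives
$$\mathrm{kl}(p,q)\ge\lambda p-\ln\big(1+(e^\lambda-1)q\big)\ge\lambda p-(e^\lambda-1)q.$$
For $p=b$ take $\lambda=-c$. For $p=a$ take $e^\lambda=1-\theta+\theta/w$, which is at least $w^{-\theta}$ by the weighted AM–GM inequality. The terms in $q$ cancel in the weighted sum. ∎

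### 3.3 Learning from noisy feedback

When feedback may be noisy, Nature can report the average acceptance probability over the remaining candidates. It tests a random candidate in each round and occasionally deletes it.

**Theorem 3.3.** For every class $\mathcal H$ in any finite dimension, with $\chi=\chi(\mathcal H)$,
$$\chi-\ln\ln(\chi+e)-4\ \le\ \mathcal V_\infty^{\rm noisy}(\mathcal H)\ \le\ \chi .$$

The proof is in Appendix B.

### 3.4 Prescribing acceptance probabilities exactly

With exact feedback, an average is no longer a legal answer. Every remaining candidate must give precisely the reported value. The next lemma, proved in Appendix C, turns approximate tests into exact ones.

**Lemma 3.4.** Let $\varepsilon>0$. Suppose that states $\rho_1,\dots,\rho_m$ and projectors $P_1,\dots,P_m$ satisfy
$$\operatorname{Tr}(P_i\rho_i)\ge\alpha,\qquad\sum_{l\ne i}\operatorname{Tr}(P_l\rho_i)\le\varepsilon^2\qquad\text{for all }i.$$
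Then for all $v_1,\dots,v_m\in[\varepsilon,\alpha-\varepsilon]$ there is a measurement $E$ with $\operatorname{Tr}(E\rho_i)=v_i$ for every $i$.

We apply it to codes of decreasing size, each contained in the previous one. These form the *nested code tree*. Leaves have height zero.

**Lemma 3.5.** Let $\mathcal H$ be a class of $n$-qubit states with capacity $\chi\ge\max\{3,\ln(n+1)\}$, and put $L=\sqrt{\chi\ln(n+1)}$. There is a rooted tree of height $J=O(L)$ with leaves labelled by states of $\mathcal H$, together with integers $r_j\ge1$ and numbers $\alpha_j\in[0,1]$ for $1\le j\le J$, with the following properties. Write $\varepsilon_j=4^{-r_j}$.

1. Every node of height $j$ has $2^{r_j-1}$ children.
2. Suppose $\alpha_j\ge2\varepsilon_j$. For every node of height $j$ and every set $U$ of leaves below it, some measurement accepts the leaves in $U$ with probability exactly $\alpha_j-\varepsilon_j$, and the other leaves below it with probability exactly $\varepsilon_j$.
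3. We have $\sum_jr_j\alpha_j\ge\chi/\ln2-O(L)$ and $\sum_{j:\alpha_j>0}r_j\le n+1$.

The implied constants are universal. Appendix D gives the construction.

## 4 The Holevo Capacity Governs the Regret under Exact Feedback

Nature now chooses a random leaf of the nested code tree and reveals its address, from the root down, through yes-or-no questions.

**Theorem 4.1.** There is a universal constant $C$ with the following property. For every class $\mathcal H$ of $n$-qubit states with capacity $\chi$, every integer $g\ge1$ and every $T\ge(n+1)2^g$,
$$\Big(1-\frac3g\Big)\chi-C\sqrt{\chi\ln(n+1)}\ \le\ \mathcal V_T^{\rm ex}(\mathcal H)\ \le\ \chi .$$
In particular, $\mathcal V_\infty^{\rm ex}(\mathcal H)\ge\chi-C\sqrt{\chi\ln(n+1)}$.

The proof is in Appendix E. For this loss, the equivalence of pure and mixed states found by Meyer et al. (2025) thus extends to every sufficiently rich set of pure states.

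**Corollary 4.2.** Let $\mathcal P$ be a set of pure $n$-qubit states, and let $s$ be the supremum of the entropy over its convex hull. If $s/\ln(n+1)\to\infty$ and $T/n\to\infty$, then both $\mathcal V_T^{\rm ex}(\mathcal P)$ and $\mathcal V_T^{\rm ex}(\operatorname{conv}\mathcal P)$ equal $(1-o(1))s$.

*Proof.* The Holevo information of an ensemble is at most the entropy of its mean, with equality for pure states. Both classes therefore have capacity $s$. ∎

**Remark 4.3 (Other losses).** The capacity also gives the order of the regret for the squared Hellinger loss $(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$, which is bounded and is at most $\mathrm{kl}(p,q)$. Let Nature ask for one address bit at a time. Two equally likely answers $a$ and $\varepsilon$ cost at least $(\sqrt a-\sqrt\varepsilon)^2/4\ge a/8-\varepsilon/4$. Lemma 3.5 then gives regret $\Theta(\chi)$ whenever $T\ge n+1$ and $\chi$ exceeds a large constant times $\ln(n+1)$.

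No such statement holds for the $L_2$ loss. Consider the states $(1-\beta)|{\perp}\rangle\langle{\perp}|\oplus\beta\rho$, where $\rho$ is any $m$-qubit state and $\beta m$ is an integer. Their capacity is $\beta m\ln2$. Learning $\rho$ by Proposition 3.1 gives $L_2$ regret $O(\beta^2m)$, by Pinsker's inequality. The class of all states on $\beta m$ qubits has the same capacity, but measuring the qubits of a random basis state forces $L_2$ regret at least $\beta m/4$.

## 5 Extensions

### 5.1 Every learner has a prior

Since the converses hold for all classes, they apply to the set of states on which a given learner does well. This yields a statement about each individual target.

**Theorem 5.1.** Fix a learner that does not depend on the horizon. Let $R(\rho)$ be the supremum of its expected regret on the target $\rho$ over all finite admissible sequences. There is a state $\sigma$, depending only on the learner and the feedback model, such that for every $\rho$:

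- with noisy feedback, in any finite dimension,
$$D(\rho\|\sigma)\le R(\rho)+O\big(\ln(2+R(\rho))\big);$$
- with exact feedback, on $n$ qubits,
$$D(\rho\|\sigma)\le R(\rho)+O\big(\sqrt{R(\rho)\ln(n+1)}+\ln(n+1)\big).$$

The proof is in Appendix F. Together with Proposition 3.1, this describes all achievable regret guarantees up to the stated errors. The only real choice in designing a learner is its initial state.

### 5.2 Classes of physical interest

Theorems 3.3 and 4.1 reduce the regret of a class, up to their error terms, to a capacity computation.

**Outputs of a noisy device:** The set of outputs of a channel has capacity equal to the channel's one-use Holevo capacity, with no regularization. If each of $n$ qubits is replaced by $I/2$ with probability $p$, this is $n\,\mathrm{kl}(p/2,1/2)$ (King, 2003). Computational basis inputs already attain it.

**States of bounded energy:** For a Hamiltonian $K$, the pure states of mean energy at most $\kappa$ have capacity $\max\{S(\rho):\operatorname{Tr}(K\rho)\le\kappa\}$, the thermodynamic entropy. Indeed, a maximizer can be taken diagonal in the energy basis, with eigenvalues $\lambda_i$. It is the uniform mixture of the pure states $\sum_i\pm\sqrt{\lambda_i}\,|i\rangle$, all of which have its energy.

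**Independent systems:** The class $\{\rho_1\otimes\rho_2:\rho_i\in\mathcal H_i\}$ has capacity $\chi(\mathcal H_1)+\chi(\mathcal H_2)$. Product ensembles give one inequality, and product states in (1) give the other. Regret is therefore additive up to the error terms, even though Nature may use entangled measurements.

## 6 Conclusion and Limitations

**What prior knowledge is worth:** For realizable prediction under the logarithmic loss, the value of a promise about the state is measured by its Holevo capacity, up to the errors above. Purity alone does not lower that capacity, while noise and energy constraints can.

**Error terms:** The lower bound of Theorem 4.1 is vacuous when $\chi$ is below a constant times $\ln(n+1)$. We do not know whether its dependence on $n$ can be removed, or whether either error term is optimal. Theorem 3.3 has no dependence on dimension, but it may need a very long horizon.

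**Scope:** The lower bounds use measurements that may have no small circuits, and they need not hold for restricted measurement sets. The hypotheses in Proposition 3.1 may lie outside $\mathcal H$, and computing them takes time polynomial in the dimension.

## References

- S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. NeurIPS, 2018.
- S. Arunachalam, Y. Quek and J. Smolin. Private learning implies quantum stability. arXiv:2102.07171, 2021.
- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- A. Bansal and J. Liu. Online learning of quantum states under structure. arXiv:2608.05740, 2026.
- P. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 2023.
- V. Giovannetti, S. Lloyd and L. Maccone. Achieving the Holevo bound via sequential measurements. *Phys. Rev. A*, 2012.
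- W. Gong, T. Li, X. Wang and Z. Zhang. Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911, 2025.
- A. Harrow, C. Lin and A. Montanaro. Sequential measurements, disturbance and property testing. SODA, 2017.
- M. Hayashi and H. Nagaoka. General formulas for capacity of classical-quantum channels. *IEEE Trans. Inf. Theory*, 2003.
- C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Commun. Math. Phys.*, 2024.
- C. King. The capacity of the quantum depolarizing channel. *IEEE Trans. Inf. Theory*, 2003.
- W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 1997.
- Y.-H. Li and W.-F. Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.
- N. Merhav and M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inf. Theory*, 1995.
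- M. Meyer, S. Adhikary, N. Guo and P. Rebentrost. Online learning of pure states is as hard as mixed states. arXiv:2502.00823, 2025.
- M. Ohya, D. Petz and N. Watanabe. On capacities of quantum channels. *Probab. Math. Statist.*, 1997.
- B. Schumacher and M. Westmoreland. Optimal signal ensembles. *Phys. Rev. A*, 2001.
- K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- J. Zimmert, N. Agarwal and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. COLT, 2022.

## A Proof of Proposition 3.1

Assume $D(\rho\|\sigma)<\infty$ and set $\omega_1=\sigma$. It suffices to give an update, independent of $\rho$, with
$$\mathrm{kl}(p_t,q_t)-\mathrm{kl}(p_t,y_t)\le D(\rho\|\omega_t)-D(\rho\|\omega_{t+1}).\tag{3}$$
Drop the index $t$. By induction, $\rho$ is supported within the support of $\omega$. We work on that subspace and compress $E$ to it, which changes neither $p$ nor $q$.

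If $q\in\{0,1\}$, then $p=q$, and keeping $\omega$ satisfies (3). If $q,y\in(0,1)$, set
$$M=\frac yqE+\frac{1-y}{1-q}(I-E),\qquad\omega'=\frac{\exp(\ln\omega+\ln M)}{Z},$$
where $Z$ normalizes the trace. The Golden–Thompson inequality gives $Z\le\operatorname{Tr}(\omega M)=1$. Concavity of the logarithm, applied to each eigenvalue of $E$, then gives
$$D(\rho\|\omega)-D(\rho\|\omega')=\operatorname{Tr}(\rho\ln M)-\ln Z\ge p\ln\frac yq+(1-p)\ln\frac{1-y}{1-q}.$$
This is (3).

Finally, if $q\in(0,1)$ and $y\in\{0,1\}$, then $p=y$. Take a limit point of the above update as the feedback tends to $y$. Inequality (3) persists by lower semicontinuity of $D$. ∎

## B Proof of Theorem 3.3

Only the lower bound remains. Fix a finitely supported $\pi$ on $\mathcal H$ with mean $\sigma$. Put $c=\ln(\chi+e)\ge1$ and $\theta=1-e^{-c}$, so that $\theta\chi\ge\chi-1$. Define
$$P_\gamma(\rho)=\{\rho-\gamma\sigma>0\},\qquad F(\gamma)=\mathbb E_\pi\operatorname{Tr}(\rho-\gamma\sigma)_+,\qquad B(\gamma)=\mathbb E_\pi\operatorname{Tr}\big(P_\gamma(\rho)\sigma\big).$$
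The function $F$ is nonincreasing with values in $[0,1]$, and $\mathbb E_\pi\operatorname{Tr}(P_\gamma(\rho)\rho)\ge F(\gamma)$. Testing $\rho-\gamma'\sigma$ against $P_\gamma(\rho)$ gives
$$F(\gamma')\ge F(\gamma)+(\gamma-\gamma')B(\gamma).\tag{4}$$

**Nature's strategy.** Fix $N\ge2$ and $\varepsilon\in(0,1)$. Draw $\rho_1,\dots,\rho_N$ independently from $\pi$, and start with the index set $U=\{1,\dots,N\}$. While $k=|U|\ge2$, play the following round.

1. Choose $i\in U$ uniformly and present $E=P_{ck}(\rho_i)$.
2. With probability $\varepsilon$, delete $i$ from $U$.
3. Report the average of $\operatorname{Tr}(E\rho_l)$ over the indices $l$ now in $U$.

The target is the last survivor. The learner sees the first $T$ rounds, padded if necessary. The feedback is admissible because the target always takes part in the average. The process ignores the learner, so it suffices to bound the regret averaged over it.

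**One round.** Condition on the drawn states, the learner's coins, and Nature's choices through round $t$. By symmetry the target is uniform on the remaining indices, so $p_t$ has conditional mean $y_t$. The round's regret is affine in $p_t$, so its conditional mean is $\mathrm{kl}(y_t,q_t)$.

The learner chooses $q_t$ without seeing the deletion coin. The feedback is $a$ with probability $1-\varepsilon$ and $b$ with probability $\varepsilon$, where, for $U$ before the deletion,
$$a=\frac1k\sum_{l\in U}\operatorname{Tr}(E\rho_l),\qquad b=\frac1{k-1}\sum_{l\in U\setminus\{i\}}\operatorname{Tr}(E\rho_l).$$
By Lemma 3.2 with $w=1-\varepsilon$, and since $\ln(1/w)\ge\varepsilon$, the round costs at least $\varepsilon[(1-\varepsilon)\theta a-cb]$ in expectation.

The index process is independent of the drawn states. Given $U$ and $i$, we therefore have $\mathbb Ea\ge F(ck)/k$ and $\mathbb Eb=B(ck)$.

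**All rounds.** Padding rounds have nonnegative regret. As $T\to\infty$, the expected number of rounds played with $|U|=k$ tends to $1/\varepsilon$. Hence
$$\mathcal V_\infty^{\rm noisy}(\mathcal H)\ge\sum_{k=2}^N\Big[(1-\varepsilon)\theta\,\frac{F(ck)}k-cB(ck)\Big].$$
By (4), $cB(ck)\le F(c(k-1))-F(ck)$, so these terms sum to at most one. Monotonicity and (2) give
$$\sum_{k\ge2}\frac{F(ck)}k\ge\int_{2c}^\infty F(\gamma)\frac{d\gamma}\gamma\ge\chi_\pi-1-\ln(2c).$$
Let $\varepsilon\to0$ and $N\to\infty$, and take the supremum over $\pi$. We obtain
$$\mathcal V_\infty^{\rm noisy}(\mathcal H)\ge\theta\chi-2-\ln(2c)\ge\chi-\ln c-4.\qquad∎$$

## C Proof of Lemma 3.4

The function $f(s)=s/(1+s)$ is operator monotone on $[0,\infty)$. For $X\succeq0$ we have $0\preceq f(X)\preceq I$ and $f(X)\preceq X$. For $x\in[0,1/\varepsilon]^m$, define
$$E(x)=f\Big(\sum_lx_lP_l\Big),\qquad\varphi_i(x)=\operatorname{Tr}(E(x)\rho_i)-v_i .$$

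On the face $x_i=0$,
$$\operatorname{Tr}(E(x)\rho_i)\le\varepsilon^{-1}\sum_{l\ne i}\operatorname{Tr}(P_l\rho_i)\le\varepsilon,$$
so $\varphi_i\le0$. On the face $x_i=1/\varepsilon$, we have $E(x)\succeq f(P_i/\varepsilon)=P_i/(1+\varepsilon)$. Thus $\operatorname{Tr}(E(x)\rho_i)\ge\alpha-\varepsilon$, and $\varphi_i\ge0$.

The Poincaré–Miranda theorem (see Kulpa, 1997) states that $m$ continuous functions on an $m$-dimensional cube with these signs on opposite faces have a common zero. At such a zero, $E(x)$ is the required measurement. ∎

## D Proof of Lemma 3.5

**Step 1: parameters.** Put
$$X=\frac{\chi}{\ln2}>4,\qquad\eta=\sqrt{\frac{\ln(n+1)}\chi}\le1,\qquad J=1+\Big\lceil\frac{2\ln(n+1)}\eta\Big\rceil .$$
Then $J=O(L)$, $\eta X=O(L)$ and $2^J\ge(1+\eta)^{J-1}\ge n+1$. Set $k_0=0$ and, for $1\le j\le J$,
$$r_j=\lceil\eta k_{j-1}\rceil+1,\qquad k_j=k_{j-1}+r_j,\qquad u_j=k_j+4r_j+5J+1 .$$
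We have $k_J\ge(1+\eta)^{J-1}\ge n+1$ and $r_j\le r_{j+1}\le(1+\eta)r_j+1$. Therefore
$$u_1=5J+6,\qquad0<u_{j+1}-u_j=5r_{j+1}-4r_j\le(1+5\eta)r_j+5.\tag{5}$$

**Step 2: states whose tests have the same strength.** Choose $\pi$ on $\mathcal H$ with $\chi_\pi\ge\chi-1$. Let $\sigma$ be its mean, and put $\tau=(\sigma+2^{-n}I)/2$. Define
$$h_\rho(u)=\operatorname{Tr}(\rho-2^u\tau)_+,\qquad A(\rho)=\int_0^\infty h_\rho(u)\,du .$$
The function $h_\rho$ is nonincreasing, is at most one, and vanishes for $u\ge n+1$. In particular $A\le n+1$.

Since $\mathbb E_\pi D(\rho\|\tau)=\chi_\pi+D(\sigma\|\tau)$, inequality (2) gives $\mathbb E_\pi A\ge(\chi-2)/\ln2\ge X-3$. The event $A\ge X-4$ thus has probability at least $1/(n+1)\ge2^{-J}$.

Round each $h_\rho(u_j)$ down to the set $\{0\}\cup\{(1+\eta)^{-i}:0\le i<J\}$. The result is a nonincreasing sequence of length $J$ with $J+1$ possible values, and there are at most $\binom{2J}{J}\le4^J$ such sequences. So there is an event of probability at least $8^{-J}$ on which $A\ge X-4$ and the rounded sequence is a fixed $(\alpha_j)$.

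Let $\pi'$ be $\pi$ conditioned on this event. Its mean satisfies
$$\sigma'\preceq8^J\sigma\preceq2^{3J+1}\tau.\tag{6}$$

**Step 3: property 3.** Take $\rho$ in the support of $\pi'$. As $h_\rho$ vanishes beyond $u_J$, (5) gives
$$X-4\le A(\rho)\le10J+6+(1+5\eta)\sum_jr_jh_\rho(u_j).$$
Only indices with $k_j\le n+1$ can have $h_\rho(u_j)>0$, and their $r_j$ sum to at most $n+1$. This proves the second part of property 3.

The rounding satisfies $\alpha_j\ge(1-\eta)h_\rho(u_j)-1/(n+1)$. Summing over those indices gives
$$\sum_jr_j\alpha_j\ge\frac{1-\eta}{1+5\eta}(X-10J-10)-1\ge(1-6\eta)X-10J-11=X-O(L).$$

**Step 4: a random tree.** Take the tree of height $J$ in which nodes of height $j$ have $2^{r_j}$ children, and hence $2^{k_j}$ leaves below them. Label each leaf $i$ independently with $\rho_i\sim\pi'$. The projectors $P_{j,i}=\{\rho_i-2^{u_j}\tau>0\}$ satisfy
$$\operatorname{Tr}(P_{j,i}\rho_i)\ge\alpha_j,\qquad\operatorname{Tr}(P_{j,i}\tau)\le2^{-u_j}.$$

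Let $Z_{j,i}$ be the sum of $\operatorname{Tr}(P_{j,l}\rho_i)$ over the leaves $l\ne i$ that share the height-$j$ ancestor of $i$. Independence and (6) give
$$\mathbb EZ_{j,i}\le2^{k_j+3J+1-u_j}=4^{-J}\varepsilon_j^2 .$$
Call a leaf *bad* if $Z_{j,i}>\varepsilon_j^2$ for some $j$. By Markov's inequality, a leaf is bad with probability at most $J4^{-J}<2^{-J}$. Fix a labelling in which the fraction of bad leaves is less than $2^{-J}$.

**Step 5: pruning.** Call an internal node bad if more than half of its children are bad. The fraction of bad nodes at most doubles from each height to the next, so the root is not bad.

Starting from the root, keep exactly half of the children of each kept node, choosing only children that are not bad. The resulting tree has property 1. None of its leaves is bad, and deleting leaves can only decrease $Z_{j,i}$. Lemma 3.4, applied to the leaves below a node of height $j$ with the projectors $P_{j,i}$, gives property 2. ∎

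## E Proof of Theorem 4.1

Write $L=\sqrt{\chi\ln(n+1)}$. If $\chi<\max\{3,\ln(n+1)\}$, then $\chi\le3L$. In that case, and also when $g\le3$, the lower bound is trivial for $C\ge3$. Otherwise take the tree of Lemma 3.5 and let the target be a uniformly random leaf.

Nature treats the heights $J,\dots,1$ in order. At the start of height $j$, we tell the learner the target's ancestor at that height, which can only help it. The next node on the path is then described by $r_j-1$ uniform bits. Abbreviate $r=r_j$, $\alpha=\alpha_j$ and $\varepsilon=4^{-r}$. We claim that Nature can force an expected loss at this height of at least
$$r\alpha\Big(\ln2-\frac2g\Big)-4.\tag{7}$$

If $\alpha<2\varepsilon$, then (7) is negative, and Nature plays no rounds. Otherwise put $a=\alpha-\varepsilon$. Split the $r-1$ bits into at most $r/g+1$ nonempty blocks of at most $g$ bits, and treat the blocks in turn.

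For a block with $G$ possible values, Nature goes through the values in a fixed order. For each value it presents the measurement from property 2 that accepts the leaves having that value with probability $a$, and the others with probability $\varepsilon$. We also tell the learner whether the value was the right one. Nature stops when it was, or when only one value remains. Each measurement is determined by what has already been revealed, so seeing it gives the learner no further information.

The round with $m$ values remaining is reached with probability $m/G$. In it, the tested value is right with probability $1/m$. Apply Lemma 3.2 with $w=1/m$, $b=\varepsilon$ and $c=\ln G$, so that $\theta=1-1/G$. Using $\ln G!\ge G\ln G-G$, the expected loss on the block is at least
$$\sum_{m=2}^G\frac mG\Big(\frac{\theta a\ln m}m-\varepsilon\ln G\Big)\ge\theta a(\ln G-1)-\varepsilon G\ln G\ge a(\ln G-2)-\varepsilon G\ln G .$$

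Over the blocks, the values $\ln G$ sum to $(r-1)\ln2$, and each $G$ is at most $2^r$. The expected loss at this height is therefore at least
$$a\Big((r-1)\ln2-\frac{2r}g-2\Big)-r2^{-r}.$$
This is at least (7), because $a\le1$, $r\varepsilon\le1/4$ and $r2^{-r}\le1/2$.

Summing (7) over the heights and using property 3 gives expected regret at least
$$\Big(\ln2-\frac2g\Big)\Big(\frac\chi{\ln2}-O(L)\Big)-4J\ \ge\ \Big(1-\frac3g\Big)\chi-O(L).$$
By property 3, at most $n+1$ blocks are played, each in fewer than $2^g$ rounds. Nature pads the game to $T$ rounds. The sequence is determined by the target leaf and all feedback is exact, so some leaf attains the bound. The upper bound is Proposition 3.1. ∎

## F Proof of Theorem 5.1

For each integer $k\ge1$, let $\mathcal H_k=\{\rho:R(\rho)\le k\}$. If this class is nonempty, the given learner shows that $\mathcal V_\infty(\mathcal H_k)\le k$ in the relevant model. Solving the inequalities of Theorems 3.3 and 4.1 for the capacity gives, respectively,
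$$\chi(\mathcal H_k)\le k+O(\ln(k+1)),\qquad\chi(\mathcal H_k)\le\big(\sqrt k+C\sqrt{\ln(n+1)}\big)^2 .$$

Let $\sigma_k$ attain (1) for $\mathcal H_k$, choosing it arbitrarily if the class is empty. Set
$$\sigma=\sum_{k\ge1}\frac{\sigma_k}{k(k+1)} .$$
For $\rho$ with $R(\rho)<\infty$, take $k=\lfloor R(\rho)\rfloor+1$. Operator monotonicity of the logarithm gives
$$D(\rho\|\sigma)\le D(\rho\|\sigma_k)+\ln\big(k(k+1)\big)\le\chi(\mathcal H_k)+2\ln(k+1).$$
Substituting the two capacity bounds proves the two claims. ∎
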